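\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pc}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\BPP}{\mathsf{BPP}}

\title{Wasserstein barycenters are NP-hard to locate:\\ sharp thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Altschuler and Boix-Adser\`a proved that Wasserstein barycenters of discrete
measures are hard to compute exactly, or with inverse-polynomial error in the
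objective. The objective is now known to admit a polynomial-time approximation
scheme. This paper determines how well the barycenter itself can be approximated
in Wasserstein distance. Pool the input measures, and let $\sigma^2$ be the
variance of the pool. Shrinking the pool halfway to its mean gives a measure
within $\sigma/2$ of every barycenter. We prove that achieving any smaller
constant is $\NP$-hard, even if each input is uniform on two points and the
barycenter is unique. We also find the sharp threshold at every ratio of the
optimal value to $\sigma^2$, near every fixed instance, and, relative to the
optimal value, for every $p$-Wasserstein metric over every $\ell_q$ norm.
Finally, we show that the known hardness of the objective already holds for
two-point measures and needs only $\Pc\neq\NP$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A Wasserstein barycenter~\cite{AC} of probability measures $\mu_1,\dots,\mu_k$ on
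$\R^d$ is a probability measure that attains
\begin{equation}\label{eq:bary}
\OPT=\min_{\nu}\ \frac1k\sum_{i=1}^k\cW^2(\mu_i,\nu),
\end{equation}
where $\cW^2(\mu,\nu)$ is the least value of $\E\|X-Y\|_2^2$ over all couplings of
$X\sim\mu$ and $Y\sim\nu$. Throughout, the weights are uniform, and each $\mu_i$
is given as a list of at most $n$ atoms with rational coordinates and masses of
bit length at most $\log U$.

Altschuler and Boix-Adser\`a~\cite{AB} proved that computing $\OPT$, and hence an
exact barycenter, is $\NP$-hard. Assuming $\NP\not\subset\BPP$, they also excluded
additive error $\eps$ in time $\poly(n,k,d,\log U,R/\eps)$, where $R$ is the
squared diameter of the union of the supports. Their result cannot be extended to
constant relative error, because Wang and Xie~\cite{WX} have given a
polynomial-time approximation scheme for $\OPT$.

When barycenters are used to average shapes, images or posterior
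distributions~\cite{PC}, however, the object of interest is the minimizer. A
nearly optimal measure can be far from every minimizer, so an approximation scheme
for the objective does not answer the following question.
\begin{center}
\emph{How close to a Wasserstein barycenter can one get in polynomial time?}
\end{center}
Say that an algorithm \emph{locates the barycenter to within $r$} if it outputs a
finitely supported rational measure $\nu$ with $\cW(\nu,\nu^*)\le r$ for at least
one barycenter $\nu^*$. Nothing is required of the objective value of $\nu$. The
main theorem of~\cite{AB} rules out $r=0$. We raise this to the best possible
constant multiple of the scale of the data.

\subsection{Contributions}

\subsubsection{Complexity of locating Wasserstein barycenters}

Let $\bar\mu=\frac1k\sum_i\mu_i$ be the \emph{pooled measure}, with mean $\bar x$
and variance $\sigma^2=\int\|x-\bar x\|_2^2\,d\bar\mu$. For $t\in[0,1]$, let
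$\bar\mu_t$ be its image under $x\mapsto\bar x+t(x-\bar x)$. Computing $\bar\mu_t$
involves no optimization. Our first result is that no efficient algorithm has a
better worst-case constant than $\bar\mu_{1/2}$.

\begin{theorem}[Sharp threshold]\label{thm:half}\leavevmode
\begin{itemize}
\item[(a)] The measure $\bar\mu_{1/2}$ is within $\sigma/2$ of every barycenter.
\item[(b)] Fix $\alpha,\eps\in(0,1)$. Unless $\Pc=\NP$, no polynomial-time
algorithm locates the barycenter to within $(1-\eps)\sigma/2$, or to within
$(1-k^{-\alpha})\sigma/2$. This holds even if every $\mu_i$ is uniform on two
points and the barycenter is unique.
\end{itemize}
\end{theorem}

The ratio $\OPT/\sigma^2\in[0,1]$ measures how much the inputs disagree. One might
hope to improve on shrinkage when this ratio is small. The next theorem shows that
shrinkage is optimal at every ratio. Put
\[
\tau=\sqrt{\OPT\,\bigl(1-\OPT/\sigma^2\bigr)},
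\]
with $\tau=0$ if $\sigma=0$.

\begin{theorem}[Threshold at every level of disagreement]\label{thm:curve}
Fix $\eps\in(0,1)$.
\begin{itemize}
\item[(a)] One can compute in polynomial time a number $t$ such that $\bar\mu_t$
is within $(1+\eps)\tau$ of every barycenter.
\item[(b)] Fix a nonempty open interval $J\subset(0,1)$. Unless $\Pc=\NP$, no
polynomial-time algorithm locates the barycenter to within $(1-\eps)\tau$, even on
instances with $\OPT/\sigma^2\in J$ and $R\le(2+\eps)\sigma^2$.
\end{itemize}
\end{theorem}

In particular, the best achievable squared distance on the scale used
in~\cite{AB} is $R/8$. It is achieved by $\bar\mu_{1/2}$ because
$\sigma^2\le R/2$, and part (b) with a short interval around $1/2$ excludes every
smaller constant.

We derive Theorem~\ref{thm:curve}(b) from a result that identifies the threshold
near any given instance. Fix a \emph{base instance} $\mu_1,\dots,\mu_m$ on
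$\R^{d_0}$, and let
\[
\rho=\inf_\nu\ \sup_{\nu^*}\ \cW(\nu,\nu^*)
\]
be the circumradius of its set of barycenters $\nu^*$. An
\emph{$\eta$-perturbation} of the base is an instance
$(\mu_{a,v})_{a\in[m],v\in[N]}$ on $\R^{d_0}\times\R^{d_1}$, for any $N$ and
$d_1$, such that $\mu_{a,v}$ has first marginal $\mu_a$ and the second component
of every atom has norm at most $\eta$.

\begin{theorem}[Threshold near every instance]\label{thm:local}
Fix a base instance with circumradius $\rho$.
\begin{itemize}
\item[(a)] For every $\eps>0$ there are $\eta>0$ and a finitely supported rational
measure which, padded with zero coordinates, is within $\rho+\eps$ of every
barycenter of every $\eta$-perturbation.
\item[(b)] Suppose $\rho>0$, and fix $\eta>0$. Unless $\Pc=\NP$, no
polynomial-time algorithm outputs, on every $\eta$-perturbation, a measure at
distance less than $\rho$ from some barycenter.
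\end{itemize}
\end{theorem}

\subsubsection{Complexity of generalized Wasserstein barycenters}

For $p\in[1,\infty)$ and $q\in[1,\infty]$, let $\cW_{p,q}^p(\mu,\nu)$ be the least
value of $\E\|X-Y\|_q^p$ over couplings. The generalized barycenter problem is
\begin{equation}\label{eq:gen}
\OPT=\min_\nu\ \frac1k\sum_{i=1}^k\cW_{p,q}^p(\mu_i,\nu),
\end{equation}
and distances to its minimizers are measured in $\cW_{p,q}$. In each of these
geometries, the guarantee of the pooled measure cannot be improved.

\begin{theorem}[Sharp threshold for all $p$ and $q$]\label{thm:gen}
Fix $p\in[1,\infty)$ and $q\in[1,\infty]$.
\begin{itemize}
\item[(a)] The measure $\bar\mu$ is within $\OPT^{1/p}$ of every barycenter.
\item[(b)] Fix $\eps\in(0,1)$. Unless $\Pc=\NP$, no polynomial-time algorithm
locates the barycenter to within $(1-\eps)\OPT^{1/p}$, even if every $\mu_i$ is
uniform on at most $12\lceil4/\eps\rceil$ points.
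\end{itemize}
\end{theorem}

The same tools strengthen the results of~\cite{AB} on the objective value. Let
$R_{p,q}$ be the $p$-th power of the $\ell_q$ diameter of the union of the
supports.

\begin{theorem}[Hardness of the value for two-point measures]\label{thm:value}
Fix $p\in[1,\infty)$ and $q\in[1,\infty]$. Unless $\Pc=\NP$, the
value~\eqref{eq:gen} cannot be computed to additive error $\eps$ in time
$\poly(k,d,R_{p,q}/\eps)$, even if every $\mu_i$ has two atoms, lying in
$\{-1,0,1\}^d$, with masses $1/3$ and $2/3$.
\end{theorem}

Compared with \cite[Theorems 1.2 and 1.3]{AB}, the support size drops from
unbounded to two, and the reduction is deterministic. Algorithms in this paper are
deterministic. The proofs of Theorems~\ref{thm:half}, \ref{thm:gen}
and~\ref{thm:value} use the assumed algorithm only to make binary decisions. By
majority vote, they also apply to randomized algorithms with success probability
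$2/3$, assuming $\NP\not\subset\BPP$. Thus Theorem~\ref{thm:value} contains
\cite[Theorems 1.1--1.3]{AB}.

\subsection{Techniques}

\paragraph{Starting point: a tie that is hard to break.}
The uniform measures on $\{\pm e_1\}$ and $\{\pm e_2\}$ have two barycenters at
distance $\sigma=1$ from each other, and an arbitrarily small perturbation selects
either one. This example appears in \cite[Figure 1]{CDM}. For
Theorem~\ref{thm:half}, we arrange that the selection reveals one bit of a maximum
cut. Amplifying one bit by duplication and then recursing is a method from the
study of Hamming approximation of $\NP$ witnesses~\cite{FLN,SY}.

\paragraph{From one tie to all ties.}
Given $L$ optimal couplings of a base instance and $L$ graphs, we build a
perturbation in which the $\ell$-th coupling is penalized unless the $\ell$-th
graph is $3$-colorable. The input marginals must not depend on which coupling
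wins, so we encode $\ell$ as the difference of two uniformly distributed labels.
Getting closer than $\rho$ to a barycenter may not reveal the winner. It does
eliminate one candidate, and this is enough to solve satisfiability by a pruning
argument going back to Selman~\cite{Sel}.

\paragraph{Ties of maximal radius.}
Theorem~\ref{thm:curve} requires instances with $\rho\approx\tau$. We construct
$m$ measures that can be matched optimally in $m$ ways, with nearly uncorrelated
deviations from the shrunken pool. The atoms are indexed by binary matrices with
prescribed row and column parities.

\paragraph{General $p$ and $q$.}
As in~\cite{AB}, we embed a combinatorial problem by incidence vectors, and the
best center for a tuple of vectors generally has no closed form. We give
coordinates to \emph{forbidden} pairs and use opposite signs. An explicit dual
certificate then bounds the average distance to any center from below. For a
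satisfying tuple, the bound is attained by a center equidistant from all the
vectors. This makes $p$ irrelevant and treats all $q\in(1,\infty]$ at once. For
$q=1$, we adapt the balanced padding of \cite[\S4.2]{AB}.

\subsection{Related work}

\subsubsection{Algorithms for the Wasserstein barycenter problem}
Exact barycenters can be found in polynomial time when $k$ is fixed~\cite{ABM} or
$d$ is fixed~\cite{ABfixed}. Without such restrictions, Borgwardt~\cite{Bor}
approximates the objective within a factor $2$, and Wang and Xie~\cite{WX} within
a factor $1+\zeta$ in time polynomial in $(nk)^{1/\zeta}$ and the input size. For
fixed $\zeta$, our lower bounds apply to these approximation algorithms too.

\subsubsection{Hardness results}
The closest earlier work is~\cite{AB}, which combines a reduction from
\textsc{Clique} with the oracle reductions of~\cite{ABmot}. We prescribe the
marginals directly, which avoids the randomized step there. Borgwardt and
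Patterson~\cite{BP} prove that finding a sparsest barycenter is $\NP$-hard. We
impose no sparsity constraint. For $p=q=2$ and symmetric two-point measures,
computing the value amounts to the classical quadratic formulation of
\textsc{Max-Cut}. A related alignment problem for cyclic shifts is shown to be
hard in~\cite{BCSZ}.

\subsubsection{Other related work}
Carlier, Delalande and M\'erigot~\cite{CDM} prove that barycenters are stable
under regularity assumptions, and show by example that some assumption is needed.
Hundrieser, Eltzner and Huckemann~\cite{HEH} derive statistical lower bounds from
non-uniqueness of Fr\'echet means. Theorem~\ref{thm:local} is a computational
counterpart, in which the input is known exactly. The hardness of approximating
witnesses in distance was first studied by Kumar and Sivakumar~\cite{KS}. We are
not aware of an earlier sharp threshold of this kind for Wasserstein barycenters.

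\subsection{Outline}
Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:standard} treats
$p=q=2$ and proves Theorems~\ref{thm:half}--\ref{thm:local}.
Section~\ref{sec:gen} proves Theorems~\ref{thm:gen} and~\ref{thm:value}.
Section~\ref{sec:disc} lists open questions, and three routine arguments are
deferred to Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $e_a$ for a
standard basis vector. For a point or measure on $\R^{d_0}\times\R^{d_1}$, a
superscript $0$ denotes its projection to $\R^{d_0}$. Projection does not increase
Wasserstein distances. For finitely supported rational measures, $\cW^2$ is
computable in polynomial time by linear programming. The variance of a tuple is
\begin{equation}\label{eq:V}
V(z_1,\dots,z_k)=\min_y\frac1k\sum_i\|z_i-y\|^2
=\frac1k\sum_i\|z_i\|^2-\Bigl\|\frac1k\sum_iz_i\Bigr\|^2
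=\frac1{2k^2}\sum_{i,i'}\|z_i-z_{i'}\|^2 .
\end{equation}

\subsection{Multimarginal Optimal Transport formulation}
A \emph{plan} is a random vector $(X_1,\dots,X_k,Y)$ with $X_i\sim\mu_i$ for all
$i$. Its \emph{cost} is $\E\frac1k\sum_i\|X_i-Y\|_q^p$. We use the following
standard fact throughout~\cite{CE,AC,ABM}.

\begin{prop}\label{prop:mot}
The least cost of a plan is $\OPT$, and the barycenters are exactly the laws of
$Y$ in optimal plans. If $p=q=2$, a plan is optimal if and only if
$Y=\frac1k\sum_iX_i$ almost surely and the coupling $(X_1,\dots,X_k)$ minimizes
$\E V(X_1,\dots,X_k)$.
\end{prop}

Indeed, the cost of a plan is at least the objective value of the law of $Y$.
Equality is obtained for any prescribed law by gluing optimal couplings along $Y$.

\subsection{Cuts, colorings and constraint systems}
\textsc{Max-Cut} and graph $3$-colorability are $\NP$-hard~\cite{GJS}. Given
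graphs $G_1,\dots,G_L$ on a common vertex set, call an index $\ell$
\emph{essential} if $G_\ell$ is $3$-colorable and none of the other graphs is. The
next proposition is a form of the pruning argument for selective
sets~\cite{Sel,HJRW}. Its proof is in Appendix~\ref{app:select}.

\begin{prop}\label{prop:select}
Fix $L\ge2$. If some polynomial-time algorithm, given $G_1,\dots,G_L$, always
outputs an index that is not essential, then $\Pc=\NP$.
\end{prop}

In coloring problems we assume, by adding isolated vertices, that the number $N$
of vertices is even and positive.

A \emph{constraint system} has $k$ variables, each taking one of $n$ labels, and a
set of \emph{forbidden pairs} $\{(i,j),(i',j')\}$ with $i\ne i'$. An assignment
$(j_1,\dots,j_k)$ \emph{violates} this pair if $j_i=j$ and $j_{i'}=j'$. It is
\emph{satisfying} if it violates no forbidden pair.

\section{Case of $p=q=2$: standard Wasserstein barycenters}\label{sec:standard}

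\subsection{Upper bounds}

\begin{lemma}[Shrinkage]\label{lem:shrink}
Suppose $\sigma>0$ and let $\theta=\OPT/\sigma^2$. Then $\theta\in[0,1]$, and every
barycenter $\nu^*$ satisfies
\[
\cW^2(\bar\mu_t,\nu^*)\le\sigma^2\bigl(t^2\theta+(1-t)^2(1-\theta)\bigr)
=\tau^2+\sigma^2(t-1+\theta)^2 .
\]
\end{lemma}

\begin{proof}
Translate so that $\bar x=0$. Take an optimal plan with $Y\sim\nu^*$ and an
independent uniform index $I\in[k]$. Then $X_I\sim\bar\mu$ and
$\E\|X_I-Y\|^2=\OPT$. Since $Y$ is the mean of the $X_i$, we have
$\E\langle X_I-Y,Y\rangle=0$, and so $\E\|Y\|^2=\sigma^2-\OPT$. Now use the
coupling $(tX_I,Y)$ and the orthogonal decomposition $tX_I-Y=t(X_I-Y)-(1-t)Y$.
\end{proof}

Taking $t=1/2$ proves Theorem~\ref{thm:half}(a), the case $\sigma=0$ being
trivial. Taking $t=1-\theta$ gives distance at most $\tau$.
Theorem~\ref{thm:curve}(a) follows by estimating $\theta$; see
Appendix~\ref{app:curve}.

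\subsection{Two-point measures}

\begin{proof}[Proof of Theorem~\ref{thm:half}(b)]
We use the assumed algorithm to find a maximum cut of a graph on $[N]$. Orient the
edges, let $b_v$ be the signed edge-incidence vector of vertex $v$, and put
$u_v=(2^Nb_v,2^{v-1})$. For $t\in\{\pm1\}^N$,
\[
f(t):=\Bigl\|\sum_vt_vu_v\Bigr\|^2
=4^{N+1}\,\mathrm{cut}(t)+\Bigl(\sum_vt_v2^{v-1}\Bigr)^2 .
\]
The last term is less than $4^N$ and determines $t$ up to sign. So $f$ has exactly
two maximizers $\pm t^*$, and they describe a maximum cut.

It suffices to compute $\xi^*=t_1^*t_2^*$ for any list of $N\ge2$ nonzero integer
vectors whose function $f$ has exactly two maximizers. We can then replace
$u_1,u_2$ by $u_1+\xi^*u_2$ and repeat. This step preserves uniqueness up to sign.
The vectors keep polynomial bit length, and they stay nonzero because their last
coordinates are signed sums of distinct powers of two.

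Let $M=(N+2)^{\lceil1/(1-\alpha)\rceil}$, and rescale the vectors by a common
rational factor so that $\sum_v\|u_v\|\le1/M$. With $e_1,e_2\in\R^2$, take
\begin{itemize}
\item $M$ copies of the uniform measure on $\{\pm(e_v,u_v)\}$, for $v=1,2$;
\item one copy of the uniform measure on $\{\pm(0,Mu_v)\}$, for $v=3,\dots,N$.
\end{itemize}
There are $k=2M+N-2\le3M$ measures, and $\sigma\le1+1/M$.

A tuple of atoms is a choice of $k$ signs. Let $t_1,t_2\in[-1,1]$ be the average
signs in the two groups of copies, and let $t_3,\dots,t_N$ be the other signs. The
mean of the tuple is $\frac Mk(t_1,t_2,\sum_vt_vu_v)$. By~\eqref{eq:V}, its
variance is
\[
\sigma^2-(M/k)^2\bigl(t_1^2+t_2^2+f(t)\bigr).
\]
Convexity gives $f\le f(t^*)$ on $[-1,1]^N$, so exactly two tuples have the least
variance, namely those with $t=\pm t^*$. Giving each of them mass $1/2$ defines a
coupling, and no other coupling is supported on them. Hence the barycenter $\nu^*$
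is unique. Its projection to $\R^2$ is $\nu_{\xi^*}$, where $\nu_\xi$ denotes the
uniform measure on $\{\pm\frac Mk(1,\xi)\}$.

We have $\cW(\nu_{1},\nu_{-1})=2M/k$. Since $k^{1-\alpha}\ge N+2$,
\[
(1-k^{-\alpha})\sigma\le1-\frac{N+2}k+\frac3k<1-\frac{N-2}{k}=\frac{2M}k .
\]
Therefore, if $\cW(\nu,\nu^*)\le(1-k^{-\alpha})\sigma/2$, then $\nu^0$ is strictly
closer to $\nu_{\xi^*}$ than to $\nu_{-\xi^*}$. This determines $\xi^*$ in
polynomial time. For the guarantee $(1-\eps)\sigma/2$, increase $M$ if necessary
so that $k^{-\alpha}\le\eps$.
\end{proof}

\subsection{Breaking an arbitrary tie}\label{ssec:switch}

The lower bound in Theorem~\ref{thm:local} rests on the following lemma. The upper
bound is a compactness argument, given in Appendix~\ref{app:local}.

\begin{lemma}[Selecting a barycenter]\label{lem:switch}
Fix $\eta>0$, a base instance with $m\ge2$ measures, and optimal couplings
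$P_1,\dots,P_L$ with rational masses. Let $\nu_\ell$ be the barycenter given by
$P_\ell$. From graphs $G_1,\dots,G_L$ on $[N]$ one can construct in polynomial time
an $\eta$-perturbation such that, if $\ell$ is essential, every barycenter of the
perturbation projects to $\nu_\ell$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:local}(b)]
The optimal couplings of the base form a polytope with rational vertices
$P_1,\dots,P_L$. Its barycenters are therefore the mixtures of
$\nu_1,\dots,\nu_L$. As $\rho>0$, we have $m,L\ge2$. The function
$\cW^2(\nu,\cdot)$ is convex under mixtures, so
\begin{equation}\label{eq:far}
\max_{\ell}\cW(\nu,\nu_\ell)\ge\rho\qquad\text{for every measure $\nu$ on }\R^{d_0}.
\end{equation}
Given $G_1,\dots,G_L$, run the assumed algorithm on the perturbation from
Lemma~\ref{lem:switch}, and let $\nu$ be its output. Return an index $\ell$ that
maximizes $\cW(\nu^0,\nu_\ell)$. If this index were essential, the lemma would give
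$\cW(\nu^0,\nu_\ell)<\rho$, contradicting~\eqref{eq:far}. Now apply
Proposition~\ref{prop:select}.
\end{proof}

The proof of Lemma~\ref{lem:switch} has two ingredients, both of which are reused
in Section~\ref{sec:gen}.

\paragraph{The constraint system.}
Let $Q$ be a common denominator of the masses of $P_1,\dots,P_L$. List the atoms of
$\mu_a$, with multiplicities proportional to their masses, as
$x_a(1),\dots,x_a(Q)$. Listing the tuples of $P_\ell$ in the same way gives
permutations $\pi_{a,\ell}$ of $[Q]$, with $\pi_{1,\ell}$ the identity, such that
$P_\ell$ is the law of $(x_a(\pi_{a,\ell}(\omega)))_{a\in[m]}$ for uniform
$\omega\in[Q]$. Identify $[L]$ with $\Z_L$.

There are $k=mN$ variables $(a,v)\in[m]\times[N]$ and $n=3LQ$ labels
$(\omega,z,c)\in[Q]\times\Z_L\times\Z_3$. We forbid every pair that breaks one of
the following rules.
\begin{enumerate}
\item Variables with the same $a$ have the same $\omega$ and the same $z$.
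\item Variables with the same $v$ have the same $c$.
\item All variables with $a\ge2$ have the same $z$.
\item Suppose $(1,v)$ has label $(\omega,z,c)$ and $(a,v')$, with $a\ge2$, has
label $(\omega',z',c')$. Put $\ell=z'-z$. Then $\omega'=\pi_{a,\ell}(\omega)$, and
$c\ne c'$ if $vv'$ is an edge of $G_\ell$.
\end{enumerate}
The satisfying assignments are exactly those of the form
\begin{equation}\label{eq:sat}
(a,v)\ \longmapsto\ \bigl(\pi_{a,\ell}(\omega),\ z+\ell\cdot\mathbf 1[a\ge2],\ \chi(v)\bigr),
\end{equation}
where $\omega\in[Q]$, $z,\ell\in\Z_L$, and $\chi$ is a proper $3$-coloring of
$G_\ell$.

Suppose we have a scale $\lambda>0$ and a vector $u_{i,j}$ for each variable $i$
and label $j$, with $u_{i,1},\dots,u_{i,n}$ distinct. For $i=(a,v)$, let
\begin{equation}\label{eq:lift}
\mu_{a,v}=\text{the uniform measure on the $n$ points }
\bigl(x_a(\omega),\lambda u_{i,j}\bigr),\quad j=(\omega,z,c).
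\end{equation}
Couplings of these measures are the same as random assignments in which every
label is uniformly distributed. They have two properties.
\begin{itemize}
\item[(S1)] If some $G_\ell$ is $3$-colorable, then some coupling is supported on
satisfying assignments. Indeed, in~\eqref{eq:sat} choose $\omega$, $z$ and a cyclic
shift of a fixed coloring independently and uniformly.
\item[(S2)] If $\ell$ is essential, then in every coupling supported on satisfying
assignments, $X^0_{a,v}$ does not depend on $v$, and $(X_{a,v}^0)_{a\in[m]}$ has
law $P_\ell$. Indeed, only this $\ell$ can occur in~\eqref{eq:sat}, and $\omega$ is
uniform because it is part of the label of $(1,1)$.
\end{itemize}

\paragraph{The embedding.}
Given any constraint system, create one coordinate for each forbidden pair
$\{(i,j),(i',j')\}$ with $i<i'$. In this coordinate $u_{i,j}$ equals $1$,
$u_{i',j'}$ equals $-1$, and all other vectors vanish. Each vector now has at most
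$n(k-1)$ nonzero entries. Give it private coordinates, in which it equals $1$ and
all other vectors vanish, until it has exactly $D=nk$ nonzero entries. The vectors
are then distinct. For $i\ne i'$, the inner product
$\langle u_{i,j},u_{i',j'}\rangle$ is $-1$ if the pair is forbidden and $0$
otherwise. By~\eqref{eq:V},
\begin{equation}\label{eq:viol}
V(u_{1,j_1},\dots,u_{k,j_k})
=D\Bigl(1-\frac1k\Bigr)+\frac2{k^2}\,\#\{\text{violated pairs}\}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:switch}]
We may decrease $\eta$ to make it rational. Use~\eqref{eq:lift} with this embedding
and $\lambda=\eta/D$. The result is an $\eta$-perturbation. Let $\OPT_0$ be the
value of the base instance.

The cost of a plan is the sum of its costs in the two groups of coordinates. The
first cost is at least $\OPT_0$, because $((X^0_{a,v})_a,Y^0)$ is a plan for the
base for each $v$. By~\eqref{eq:viol}, the second is at least $\lambda^2D(1-1/k)$,
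and equality requires the assignment to be satisfying almost surely.

Suppose $\ell$ is essential. By (S2), the coupling from (S1), with $Y$ its mean,
attains both bounds. Hence every optimal plan attains both, and so is supported on
satisfying assignments. In such a plan $Y^0$ is the mean of the $X^0_{a,v}$, so it
has law $\nu_\ell$ by (S2).
\end{proof}

\subsection{Ties of maximal radius}

Lemma~\ref{lem:shrink} shows that $\rho\le\tau$ for every instance. This
inequality is asymptotically tight at every ratio $\OPT/\sigma^2$.

\begin{lemma}\label{lem:tie}
Let $\kappa\in(0,1)$ be such that $\kappa$ and $\sqrt{1-\kappa^2}$ are rational.
For each $m\ge2$ there is a rational instance with $m$ measures and $R\le2$, such
that as $m\to\infty$,
\[
\sigma^2\to1,\qquad\OPT\to1-\kappa^2,\qquad\liminf\rho^2\ge\kappa^2(1-\kappa^2).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:curve}(b)]
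The admissible $\kappa$ are dense in $(0,1)$, so we may choose one with
$1-\kappa^2\in J$. Fix $m$ so large that the instance of Lemma~\ref{lem:tie}
satisfies
\begin{equation}\label{eq:open}
\OPT/\sigma^2\in J,\qquad R<(2+\eps)\sigma^2,\qquad(1-\eps)\tau<\rho .
\end{equation}
Passing to an $\eta$-perturbation increases each of $\sigma^2$, $R$ and $\OPT$ by
an amount in $[0,4\eta^2]$. For $\OPT$, the lower bound follows by projection, and
the upper bound by padding a barycenter of the base with zeros. So for small
$\eta$, every $\eta$-perturbation satisfies~\eqref{eq:open}, with $\rho$ still the
circumradius of the base. The claim follows from Theorem~\ref{thm:local}(b).
\end{proof}

The construction below is based on the $\Z_2$-homology cover of $K_{m,m}$. Such
covers were used in~\cite{AGS} to embed graphs of large girth in Hilbert space.

\begin{proof}[Proof of Lemma~\ref{lem:tie}]
Work with $m\times m$ matrices over $\Z_2$. Let $|h|$ be the number of nonzero
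entries of $h$, and let $E_{a\ell}$ be a matrix unit. For $a,\ell\in[m]$, define
\begin{align*}
A_a&=\{h:\text{ the row sums form }e_a\text{ and the column sums form }e_1\},\\
B_\ell&=\{b:\text{ the row sums vanish and the column sums form }e_1+e_\ell\}.
\end{align*}
The set $A_a$ contains $E_{a1}$, and $b\mapsto b+E_{a\ell}$ is a bijection from
$B_\ell$ to $A_a$. Put $f_0=(1,0)$, $f_1=(\kappa,\sqrt{1-\kappa^2})$ and
$x(h)=\bigotimes_{a,\ell}f_{h_{a\ell}}$. These are rational unit vectors with
\[
\langle x(h),x(h')\rangle=\kappa^{|h+h'|}.
\]
Let $\mu_a$ be uniform on $x(A_a)$.

\emph{Diameter and variance.} All inner products are positive, so $R\le2$. Every
$(m-1)\times(m-1)$ matrix is the upper left block of exactly one member of $A_a$.
Hence, for independent samples $x(h),x(h')$ from $\bar\mu$, this block of $h+h'$ is
uniformly distributed, and
\[
1-\sigma^2=\|\bar x\|^2=\E\,\kappa^{|h+h'|}
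\le\Bigl(\frac{1+\kappa}2\Bigr)^{(m-1)^2}\longrightarrow0 .
\]

\emph{Optimal couplings.} For $a\ne a'$, a matrix in $A_a$ and a matrix in $A_{a'}$
differ in both row $a$ and row $a'$. So the mean of any tuple of atoms has squared
norm at most
\[
S=\frac1m+\Bigl(1-\frac1m\Bigr)\kappa^2\ \ge\ \kappa^2 .
\]
Equality holds for the tuple $(x(b+E_{a\ell}))_{a\in[m]}$ whenever $b\in B_\ell$.
Choosing $b\in B_\ell$ uniformly turns this tuple into a coupling, which is optimal
by~\eqref{eq:V}. Thus $\OPT=1-S\to1-\kappa^2$. For each $\ell$ we obtain a
barycenter $\nu_\ell$ supported on the points
\[
y_\ell(b)=\frac1m\sum_ax(b+E_{a\ell}),\qquad b\in B_\ell,
\]
all of which have squared norm $S$.

\emph{Separation.} Let $b\in B_\ell$ and $b'\in B_{\ell'}$ with $\ell\ne\ell'$.
Columns $\ell$ and $\ell'$ of $b+b'+E_{a\ell}+E_{a'\ell'}$ both have even weight.
The former vanishes for at most one $a$, and the latter for at most one $a'$. So
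this matrix has weight at least $4$ for all but a fraction $2/m$ of the pairs
$(a,a')$. It follows that
$\langle y_\ell(b),y_{\ell'}(b')\rangle\le\kappa^4+2/m$, and hence
\[
\|y_\ell(b)-y_{\ell'}(b')\|^2\ge2\bigl(\kappa^2-\kappa^4-2/m\bigr).
\]
Given any $\nu$, glue optimal couplings of $Z\sim\nu$ with $Y_\ell\sim\nu_\ell$ for
all $\ell$. By~\eqref{eq:V},
\[
\max_\ell\cW^2(\nu,\nu_\ell)\ge\E\frac1m\sum_\ell\|Y_\ell-Z\|^2
\ge\E V(Y_1,\dots,Y_m)
\ge\Bigl(1-\frac1m\Bigr)\Bigl(\kappa^2-\kappa^4-\frac2m\Bigr).
\]
The right side is therefore a lower bound on $\rho^2$, and it tends to
$\kappa^2(1-\kappa^2)$.
\end{proof}

\section{Hardness of generalized Wasserstein barycenters}\label{sec:gen}

The following lemma replaces identity~\eqref{eq:viol}. It does not involve $p$.

\begin{lemma}[Gap between satisfying and violating assignments]\label{lem:gap}
Fix $q\in[1,\infty]$. Given a constraint system with $n$ labels and an even number
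$k\ge4$ of variables, one can compute in time $\poly(n,k)$ vectors
$u_{i,j}\in\{-1,0,1\}^{d_1}$, with $u_{i,1},\dots,u_{i,n}$ distinct for each $i$,
such that the following holds. There are $\gamma\in[1/2,d_1]$ and
$\Delta\ge1/\poly(n,k)$, depending only on $n,k,q$, such that for every assignment,
writing $u_i=u_{i,j_i}$:
\begin{itemize}
\item[(i)] Every $w\in\R^{d_1}$ satisfies $\frac1k\sum_i\|u_i-w\|_q\ge\gamma$. If
the assignment is not satisfying, this average is at least $\gamma+\Delta$.
\item[(ii)] If the assignment is satisfying, then some $w$ has
$\|u_i-w\|_q=\gamma$ for all $i$.
\item[(iii)] If $q>1$ and the average in (i) equals $\gamma$, then each of its
terms equals $\gamma$.
\end{itemize}
For $q=\infty$ we have $\gamma=1/2$.
\end{lemma}

We first deduce the two theorems. The lemma is proved in
Sections~\ref{ssec:qbig} and~\ref{ssec:qone}.

\begin{proof}[Proof of Theorem~\ref{thm:value}]
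Given a graph $G$ on $[N]$, take $k=3N$ variables $(v,c)\in[N]\times\Z_3$ with
labels $0$ and $1$. Forbid $(v,c)$ and $(v,c')$ from both being $1$ when $c\ne c'$.
Likewise forbid $(v,c)$ and $(v',c)$ from both being $1$ when $vv'$ is an edge. A
satisfying assignment has at most $N$ ones, and those with exactly $N$ ones are the
proper $3$-colorings. Let $\mu_i$ put mass $1/3$ on $u_{i,1}$ and mass $2/3$ on
$u_{i,0}$.

By Jensen's inequality and Lemma~\ref{lem:gap}(i), an optimal plan satisfies
\[
\OPT^{1/p}\ge\E\frac1k\sum_i\|X_i-Y\|_q
\ge\gamma+\Delta\,\Pr[\text{the assignment is not satisfying}].
\]
If $G$ is $3$-colorable, a random cyclic shift of a proper coloring is a coupling,
and Lemma~\ref{lem:gap}(ii) gives $\OPT=\gamma^p$. Otherwise every satisfying
assignment has at most $N-1$ ones. The expected number of ones is $N$ in every
coupling, so the probability above is at least $1/k$. Then
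\[
\OPT\ge(\gamma+\Delta/k)^p\ge\gamma^p+2^{1-p}\Delta/k .
\]
The gap is inverse polynomial in $k$, and $R_{p,q}\le(2d_1)^p$ is polynomial in
$k$. We can therefore decide $3$-colorability by approximating the value for $G$
and comparing it with the approximate value for the edgeless graph on $[N]$. (This
comparison avoids computing $\gamma^p$, so $p$ and $q$ may be arbitrary reals.)
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gen}}

For part (a), take an optimal plan with $Y\sim\nu^*$ and an independent uniform
index $I$. Then $\cW_{p,q}^p(\bar\mu,\nu^*)\le\E\|X_I-Y\|_q^p=\OPT$. Part (b) uses
the following analogue of Lemma~\ref{lem:switch}.

\begin{lemma}\label{lem:switchgen}
Fix $p$, $q$ and an integer $K\ge4$. From graphs $G_1,G_2$ on $[N]$ one can
construct in polynomial time an instance of uniform measures on at most $12K$
points each, and a function $\varphi$ that is $1$-Lipschitz for $\ell_q$ and
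computable in polynomial time on rational points, with the following property. If
an index is essential, then $\OPT^{1/p}\le1+2/K$, and every barycenter $\nu^*$
satisfies
\[
\int\varphi\,d\nu^*=0\ \text{ if that index is }1,\qquad
\int\varphi\,d\nu^*\ge2-\frac4K\ \text{ if that index is }2 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:gen}(b)]
Take $K=\lceil4/\eps\rceil$, and let $\nu$ be the output of the assumed algorithm
on this instance. If an index is essential, then for some barycenter $\nu^*$,
\[
\Bigl|\int\varphi\,d\nu-\int\varphi\,d\nu^*\Bigr|\le\cW_{p,q}(\nu,\nu^*)
\le\Bigl(1-\frac4K\Bigr)\Bigl(1+\frac2K\Bigr)<1-\frac2K .
\]
Return $1$ if $\int\varphi\,d\nu\ge1-2/K$, and return $2$ otherwise. The returned
index is never essential, so Proposition~\ref{prop:select} gives $\Pc=\NP$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:switchgen}]
\emph{Step 1: the base instance.}
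For $q>1$, consider the $4K$ points with even integer coordinates on the boundary
of $[0,2K]^2$. They form a cycle with edges of length $2$. Assign them alternately
to two uniform measures $\mu_1,\mu_2$. Let $P_1,P_2$ be the couplings given by the
two perfect matchings of the cycle.

For $q=1$, consider the cube with vertex set $\{0,2\}^3$. For $a\in[3]$, let
$\mu_a$ be uniform on the midpoints of the four edges parallel to $e_a$. The
coupling $P_\ell$ picks a uniform vertex from the $\ell$-th class of the
bipartition of the cube and takes the midpoints of its three edges.

In both cases, atoms of different measures are at distance at least $2$. By the
triangle inequality, every tuple of atoms has average distance at least $1$ from
every point. Each tuple in the support of $P_1$ or $P_2$ has a point at distance
exactly $1$ from all its entries, namely the midpoint of the edge or the vertex of
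the cube.

Form the instance~\eqref{eq:lift} from the constraint system of
Section~\ref{ssec:switch} and the vectors of Lemma~\ref{lem:gap}. Here $L=2$ and
$Q\in\{2K,4\}$, so $n\le12K$. Take $\lambda=2/(Kd_1)$ if $q<\infty$ and $\lambda=2$
if $q=\infty$. Put $\Gamma=\lambda\gamma$ and $T=\|(1,\Gamma)\|_q$. For finite $q$
we have $T\le1+2/K$, and for $q=\infty$ we have $\Gamma=T=1$.

\emph{Step 2: optimal plans.}
Consider a tuple of atoms $(x_i,\lambda u_i)_{i\in[k]}$ and a point $(y,w)$. Put
$r_i=\|x_i-y\|_q$ and $s_i=\|\lambda u_i-w\|_q$, with averages $\bar r$ and
$\bar s$. Step 1 gives $\bar r\ge1$, and Lemma~\ref{lem:gap}(i) gives
$\bar s\ge\Gamma$. The $i$-th atom is at distance $\|(r_i,s_i)\|_q$ from $(y,w)$,
and
\begin{equation}\label{eq:chain}
\Bigl(\frac1k\sum_i\|(r_i,s_i)\|_q^p\Bigr)^{1/p}
\ge\frac1k\sum_i\|(r_i,s_i)\|_q\ge\|(\bar r,\bar s)\|_q\ge T .
\end{equation}
Suppose $\ell$ is essential. By (S1), (S2), Step 1 and Lemma~\ref{lem:gap}(ii),
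some plan has all distances equal to $T$. So $\OPT=T^p$, and in every optimal plan
equality holds throughout~\eqref{eq:chain} almost surely.

Equality forces $\bar r=1$ and $\bar s=\Gamma$. For finite $q$ this is because the
norm is strictly monotone, and for $q=\infty$ it is because $\Gamma=T=1$. By
Lemma~\ref{lem:gap}(i) the assignment is satisfying, so by (S2) the base tuple has
law $P_\ell$.

If $q>1$, then moreover $r_i=1$ for all $i$. To see this, note that $s_i=\Gamma$
for all $i$ by Lemma~\ref{lem:gap}(iii). For $1<q<\infty$, equality in the second
step of~\eqref{eq:chain} makes each $(r_i,s_i)$ a multiple of $(1,\Gamma)$, so
$r_i=1$. For $q=\infty$, the numbers $\max(r_i,1)$ have average $1$. Thus
$r_i\le1$ for all $i$, and $\bar r=1$ gives $r_i=1$.

\emph{Step 3: the test function.}
Suppose $q=1$. In each coordinate, two of the three points of the base tuple agree
with the chosen vertex of the cube. That vertex is therefore the unique minimizer
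of the average $\ell_1$ distance, and $\bar r=1$ forces $Y^0$ to equal it. Let
$\varphi(y,w)$ be the $\ell_1$ distance from $y$ to the first class of vertices.
Almost surely, $\varphi(Y)=0$ if $\ell=1$ and $\varphi(Y)=2$ if $\ell=2$.

Suppose $q>1$. For an edge $e$ of the cycle, let $H_e$ be the set of points within
$\ell_\infty$ distance $1$ of both endpoints. This is the segment of length $2$
that is perpendicular to $e$ and has the same midpoint. By Step 2, $Y^0\in H_e$ for
a uniformly random edge $e$ of the $\ell$-th matching. Let $\varphi(y,w)$ be the
$\ell_\infty$ distance from $y$ to the union of the $H_e$ over the first matching.
This function is $1$-Lipschitz for $\ell_q$, and $\varphi(Y)=0$ if $\ell=1$.

If $e$ contains no corner of the square, then $H_e$ is at $\ell_\infty$ distance at
least $2$ from every other $H_{e'}$. By symmetry, it suffices to check this for $e$
on the bottom side. The first coordinate on $H_e$ is then an odd integer in
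$[3,2K-3]$, which settles the case of $e'$ on the bottom, left or right side. For
$e'$ on the top side, use the second coordinate. Only four of the $2K$ edges of the
second matching contain a corner. So if $\ell=2$, then $\varphi(Y)\ge2$ with
probability at least $1-2/K$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gap}: case $q\in(1,\infty]$}\label{ssec:qbig}

Use the embedding of Section~\ref{ssec:switch}, in which every vector has $D=nk$
nonzero entries. Let $q'\in[1,\infty)$ be the conjugate exponent of $q$, and put
\[
\beta=(k-1)^{1-q'}\in(0,1],\qquad H=D(1+\beta),\qquad
\gamma=\frac{D}{H^{1/q'}}=D^{1/q}(1+\beta)^{-1/q'} .
\]
Then $1/2\le\gamma\le D\le d_1$, and $\gamma=1/2$ if $q=\infty$.

\paragraph{Property (i).}
Fix an assignment. Call a coordinate \emph{single} if exactly one of
$u_1,\dots,u_k$ is nonzero there. In every other coordinate, either all these
vectors vanish, or exactly two are nonzero and they have opposite signs. The latter
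happens once for each violated pair. Let $\tilde u_i$ be $u_i$ with all coordinates
that are not single set to zero, and define
\[
g_i=u_i-\frac1{k-1}\sum_{i'\ne i}\tilde u_{i'} .
\]
Since $\sum_iu_i=\sum_i\tilde u_i$, we have $\sum_ig_i=0$. The $k$ vectors in the
definition of $g_i$ have disjoint supports. Hence $\langle g_i,u_i\rangle=D$ and
\[
\|g_i\|_{q'}^{q'}=D+(k-1)^{-q'}\sum_{i'\ne i}|\operatorname{supp}\tilde u_{i'}|\le H .
\]
By H\"older's inequality, for every $w$,
\[
D=\frac1k\sum_i\langle g_i,u_i-w\rangle
\le\max_i\|g_i\|_{q'}\cdot\frac1k\sum_i\|u_i-w\|_q ,
\]
so the average distance is at least $\gamma$.

If a pair is violated, then for \emph{every} $i$ it involves some $i'\ne i$, and
$|\operatorname{supp}\tilde u_{i'}|\le D-1$. Thus $\|g_i\|_{q'}^{q'}\le H(1-x)$ for
all $i$, where $x=(k-1)^{-q'}/H\ge1/(2Dk^{q'})$. The average distance is then at
least
\[
\gamma(1-x)^{-1/q'}\ge\gamma+\frac{\gamma x}{q'}\ge\gamma+\Delta,
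\qquad\text{where }\Delta=\frac1{4q'Dk^{q'}} .
\]

\paragraph{Property (ii).}
For a satisfying assignment, the $u_i$ have disjoint supports. Take
$w=\frac\beta{1+\beta}\sum_iu_i$. If $q=\infty$, then $\beta=1$ and all distances
equal $1/2$. If $q<\infty$, then $(k-1)\beta^q=\beta$ because $q(q'-1)=q'$, and so
\[
\|u_i-w\|_q^q=D\,\frac{1+(k-1)\beta^q}{(1+\beta)^q}=D(1+\beta)^{1-q}=\gamma^q .
\]

\paragraph{Property (iii).}
If the average equals $\gamma$, then the assignment is satisfying. Suppose
$q<\infty$. If two distinct points $w,w'$ both minimized the average distance, then
equality would hold in the triangle inequality for $u_i-w$ and $u_i-w'$, for every
$i$. By strict convexity of the norm, every $u_i$ would lie on the line through $w$
and $w'$. This is impossible, since the $u_i$ are $k\ge4$ linearly independent
vectors. So the point from (ii) is the only minimizer.

Suppose $q=\infty$. For $i\ne i'$ we have
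$\|u_i-w\|_\infty+\|u_{i'}-w\|_\infty\ge\|u_i-u_{i'}\|_\infty=1$. If the average
distance is $1/2$, all these inequalities are equalities. As $k\ge3$, every
distance then equals $1/2$. \qed

\subsection{Proof of Lemma~\ref{lem:gap}: case $q=1$}\label{ssec:qone}

Put $B=2n(n+1)$. For each pair of variables $i<i'$, define vectors
$a_1,\dots,a_n,b_1,\dots,b_n\in\{0,1\}^B$ as follows. Whenever
$\{(i,j),(i',j')\}$ is not forbidden, create a coordinate in which only $a_j$ and
$b_{j'}$ equal $1$. Add private coordinates until every vector has $n+1$ ones, and
fill up to length $B$ with zeros. Then $\|a_j-b_{j'}\|_1$ equals $2n+2$ for a
forbidden pair and $2n$ otherwise.

The embedding has one block of $2B$ coordinates for each pair $i<i'$, so
$d_1=k(k-1)B$. In this block, set $u_{i,j}=(a_j,a_j)$ and
$u_{i',j'}=(b_{j'},b_{j'})$. Split the other $k-2$ variables into two equal groups.
Regardless of their labels, the vectors of the first group equal
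$(\mathbf 0,\mathbf 1)$ in this block, and those of the second equal
$(\mathbf 1,\mathbf 0)$. Different labels of a variable receive distinct vectors.
Put
\[
\gamma=\frac{k-1}2\bigl(4n+(k-2)B\bigr)\in[1/2,d_1],\qquad\Delta=\frac4k .
\]

For (i), fix the block of $i<i'$. Match $i$ with $i'$, and match the first group
with the second. By the triangle inequality, the block contributes at least
$4n+(k-2)B$ to the sum of the $k$ distances to $w$. This bound increases by $4$ if
the labels of $i$ and $i'$ form a forbidden pair. Sum over the $\binom k2$ blocks
and divide by $k$.

For (ii), let $w$ equal $(c,c)$ in this block, where
$c=(a_{j_i}+b_{j_{i'}})/2\in[0,1]^B$. The block contributes $2n$ to the distances
of $u_i$ and $u_{i'}$ from $w$, and $B$ to each other distance. So every distance
equals $2n(k-1)+\binom{k-1}2B=\gamma$. \qed

\section{Discussion and outlook}\label{sec:disc}

For $p=q=2$, the objective can be approximated to any fixed relative accuracy in
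polynomial time, whereas the worst-case distance guarantee of the shrunken pool
cannot be improved. By Theorem~\ref{thm:local}, any class of inputs that admits
arbitrarily accurate location must exclude some small perturbations of every
instance with more than one barycenter.

Two quantitative questions remain open. The support size in
Theorem~\ref{thm:curve}(b) is a constant that depends on $\eps$ and $J$, and we do
not know the threshold as a function of $\OPT/\sigma^2$ for a given $n$. For
general $p$ and $q$, we have found the threshold relative to $\OPT$, but not the
analogue of the constant $1/8$ relative to $R_{p,q}$.

\appendix
\section{Deferred proof details}\label{app}

\subsection{Proof of Proposition~\ref{prop:select}}\label{app:select}
We decide whether a CNF formula $\Phi$ is satisfiable. Maintain a list of
restrictions of $\Phi$, initially $\Phi$ alone, such that $\Phi$ is satisfiable if
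and only if some member of the list is. For each variable in turn, replace every
member by its two restrictions. Then, while the list has at least $L$ members, do
the following. Reduce $L$ of them to instances of $3$-colorability, pad the graphs
to a common vertex set, run the algorithm, and delete the member it names. That
member is not the only satisfiable one, so the invariant is preserved. The list
never has more than $2L$ members, and none is longer than $\Phi$. After the last
variable, all members are constants. \qed

\subsection{Proof of Theorem~\ref{thm:curve}(a)}\label{app:curve}
Assume $\sigma>0$, and fix a rational $\zeta\in(0,1/4)$. By
\cite[Theorem 3]{WX}, a number in $[\OPT,(1+\zeta)\OPT]$ can be computed
deterministically in polynomial time. Dividing by $\sigma^2$ gives $\theta'$ with
$|\theta'-\theta|\le\zeta$, where $\theta=\OPT/\sigma^2$. We apply
Lemma~\ref{lem:shrink}, recalling that $\tau^2=\theta(1-\theta)\sigma^2$.
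\begin{itemize}
\item If $\theta'\le2\zeta$, take $t=1$. The bound is
$\theta\sigma^2\le\tau^2/(1-3\zeta)$.
\item If $\theta'\ge1-2\zeta$, take $t=0$. The bound is
$(1-\theta)\sigma^2\le\tau^2/(1-3\zeta)$.
\item Otherwise take $t=1-\theta'$. Here $\theta(1-\theta)\ge\zeta/2$, so the bound
is at most $\tau^2+\zeta^2\sigma^2\le(1+2\zeta)\tau^2$.
\end{itemize}
For $\zeta$ small enough in terms of $\eps$, each bound is at most
$(1+\eps)^2\tau^2$. \qed

\subsection{Proof of Theorem~\ref{thm:local}(a)}\label{app:local}
Let $\OPT_0$ be the value of the base, and let $C$ be the convex hull of its atoms.
The probability measures on $C$ form a compact space under $\cW$, and the base
objective is continuous on it. So there is $\eta\in(0,\eps/3)$ such that every
measure on $C$ with objective at most $\OPT_0+\eta^2$ is within $\eps/3$ of a
barycenter of the base.

Let $\nu^*$ be a barycenter of an $\eta$-perturbation. Its atoms are means of input
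atoms. Hence its projection is supported on $C$ and, padded with zeros, is within
$\eta$ of $\nu^*$. The base objective of the projection is at most the value of the
perturbation. That value is at most $\OPT_0+\eta^2$, as one sees by padding a
barycenter of the base with zeros. So $\nu^*$ is within $2\eps/3$ of a padded
barycenter of the base. Finally, finitely supported rational measures are dense
under $\cW$, so one of them is within $\rho+\eps/3$ of all barycenters of the base.
The triangle inequality completes the proof. \qed

\small
\begin{thebibliography}{99}

\bibitem{AC} M.~Agueh and G.~Carlier, \emph{Barycenters in the Wasserstein space},
SIAM J. Math. Anal. 43 (2011).

\bibitem{ABmot} J.~M. Altschuler and E.~Boix-Adser\`a, \emph{Hardness results for
Multimarginal Optimal Transport problems}, Discrete Optim. 42 (2021).
arXiv:2012.05398.

\bibitem{ABfixed} J.~M. Altschuler and E.~Boix-Adser\`a, \emph{Wasserstein
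barycenters can be computed in polynomial time in fixed dimension}, J. Mach. Learn.
Res. 22 (2021). arXiv:2006.08012.

\bibitem{AB} J.~M. Altschuler and E.~Boix-Adser\`a, \emph{Wasserstein barycenters
are NP-hard to compute}, SIAM J. Math. Data Sci. 4 (2022). arXiv:2101.01100.

\bibitem{ABM} E.~Anderes, S.~Borgwardt, and J.~Miller, \emph{Discrete Wasserstein
barycenters: optimal transport for discrete data}, Math. Methods Oper. Res. 84
(2016).

\bibitem{AGS} G.~Arzhantseva, E.~Guentner, and J.~\v{S}pakula, \emph{Coarse
non-amenability and coarse embeddings}, Geom. Funct. Anal. 22 (2012).

\bibitem{BCSZ} A.~S. Bandeira, M.~Charikar, A.~Singer, and A.~Zhu,
\emph{Multireference alignment using semidefinite programming}, Proc. ITCS, 2014.
arXiv:1308.5256.

\bibitem{Bor} S.~Borgwardt, \emph{An LP-based, strongly-polynomial 2-approximation
algorithm for sparse Wasserstein barycenters}, Operational Research 22 (2022).

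\bibitem{BP} S.~Borgwardt and S.~Patterson, \emph{On the computational complexity
of finding a sparse Wasserstein barycenter}, J. Comb. Optim. 41 (2021).
arXiv:1910.07568.

\bibitem{CDM} G.~Carlier, A.~Delalande, and Q.~M\'erigot, \emph{Quantitative
stability of barycenters in the Wasserstein space}, Probab. Theory Related Fields
188 (2024). arXiv:2209.10217.

\bibitem{CE} G.~Carlier and I.~Ekeland, \emph{Matching for teams}, Econom. Theory
42 (2010).

\bibitem{FLN} U.~Feige, M.~Langberg, and K.~Nissim, \emph{On the hardness of
approximating NP witnesses}, Proc. APPROX, 2000.

\bibitem{GJS} M.~R. Garey, D.~S. Johnson, and L.~Stockmeyer, \emph{Some simplified
NP-complete graph problems}, Theoret. Comput. Sci. 1 (1976).

\bibitem{HJRW} L.~A. Hemaspaandra, Z.~Jiang, J.~Rothe, and O.~Watanabe,
\emph{Polynomial-time multi-selectivity}, J. Universal Comput. Sci. 3 (1997).

\bibitem{HEH} S.~Hundrieser, B.~Eltzner, and S.~F. Huckemann, \emph{A lower bound
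for estimating Fr\'echet means}, arXiv:2402.12290, 2024.

\bibitem{KS} R.~Kumar and D.~Sivakumar, \emph{Proofs, codes, and polynomial-time
reducibilities}, Proc. IEEE Conference on Computational Complexity, 1999.

\bibitem{PC} G.~Peyr\'e and M.~Cuturi, \emph{Computational optimal transport},
Found. Trends Mach. Learn. 11 (2019).

\bibitem{Sel} A.~L. Selman, \emph{P-selective sets, tally languages, and the
behavior of polynomial time reducibilities on NP}, Math. Systems Theory 13 (1979).

\bibitem{SY} D.~Sheldon and N.~E. Young, \emph{Hamming approximation of NP
witnesses}, Theory Comput. 9 (2013). arXiv:1208.0257.

\bibitem{WX} J.~Wang and W.~Xie, \emph{Closing the gap: efficient algorithms for
discrete Wasserstein barycenters}, arXiv:2511.04607, 2025.

\end{thebibliography}
\end{document}
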